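# Tight approximation ratios for bounding contribution in histogram estimation under user-level privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram is usually released under user-level differential privacy by clipping every user to a contribution bound and adding noise proportional to that bound. We ask how close, in expected $\ell_1$ error, a privately chosen bound can come to the best bound in hindsight. Liu et al. (2023) obtained a factor of 2 for bounded domains and a logarithmic factor for unbounded domains, both with an additive error that grows with a prior limit on the bound. For large bounded domains and a small selection budget, we determine the optimal factor. It is about 1.154 for Laplace noise and about 1.185 for Gaussian noise. Our algorithm attains it on every dataset, with no additive error and no prior limit, and we prove a matching lower bound. For unbounded domains, we reduce the logarithmic factor to 1.467. The additive error there depends on the best bound rather than on the prior limit, and is worst-case optimal up to a logarithmic factor.

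## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what the output of a computation reveals about any participant. When one person supplies many records, the natural requirement is *user-level* privacy, which hides all of those records at once. A few very active users can then force a large amount of noise, so the usual practice is to clip every user to a threshold $C$. A low threshold discards data and a high one adds noise. The best threshold depends on the dataset, and so it must be chosen privately too.

Amin et al. (2019) analyzed this trade-off for a single count, and Liu et al. (2023) did so for histograms. For bounded domains, their private algorithms have at most twice the error of the best threshold, plus a term proportional to a prior limit $C_m$ on the threshold. For unbounded domains, their factor is $12\log(C_m/2\delta)$. This leaves the following question:

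> *What is the best approximation factor that a private choice of the contribution bound can guarantee?*

Our results are as follows. For bounded domains, we identify a constant $\rho$ that depends only on the shape of the noise, with

$$1.154<\rho\le 1.155\ \ \text{(Laplace)},\qquad 1.185<\rho\le 1.186\ \ \text{(Gaussian)}.$$

We give a private algorithm whose error is at most $\rho+o(1)$ times that of the best threshold, uniformly over all datasets, as the domain grows. We then show that no algorithm with a vanishing selection budget achieves a smaller constant.

For unbounded domains, we obtain the factor 1.467 and a nearly optimal additive term. Our lower bound on the factor in this setting is again 1.154, so the optimal constant there remains open. As in the earlier work, optimality refers to choosing the threshold of a fixed estimator, not to all private mechanisms.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat bounded and unbounded domains, and Section 6 concludes. The longer proofs are in the appendices.

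## 2 Related work

The closest work is Liu et al. (2023), whose estimators and benchmark we use. Following Amin et al. (2019), they minimize the sum of the clipping bias and the expected noise, and show that this gives a 2-approximation. We know of no later improvement of their approximation factors, and of no earlier lower bound on the factor achievable by private selection.

Other work on clipping uses different benchmarks. Huang et al. (2021), Dong et al. (2022) and Dick et al. (2023) prove forms of instance optimality over neighborhoods or subsets of the dataset, up to constant or larger factors. Durfee (2023) estimates quantiles without a prior range. Joseph and Kulesza (2026) choose a threshold for squared error from the alignment of the clipped vectors. They justify this statistic under a distributional assumption, but do not prove that the selected threshold is near-optimal. For unknown domains, Dick et al. (2026) bound the mass missed by a thresholding mechanism at a given contribution bound.

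We use three known tools. The first is the exponential mechanism (McSherry and Talwar, 2007). The second is its generalization to unequal sensitivities (Raskhodnikova and Smith, 2016). The third is locating the scale of the data with a thresholded noisy histogram over geometric bins (Korolova et al., 2009; Karwa and Vadhan, 2018; Wilson et al., 2020).

## 3 Problem formulation

A dataset $D$ consists of $n$ histograms $N_1,\dots,N_n\in\mathbb Z_{\ge0}^d$, one per user. The goal is to estimate $\overline N=\sum_iN_i$ in expected $\ell_1$ distance. Users may be empty, and empty users are left out of all sums. We write $x_+=\max\{x,0\}$, and logarithms are natural unless marked otherwise.

**Definition 3.1.** Two datasets are neighbors if they differ in one user's histogram. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in\mathcal S]\le e^\varepsilon\Pr[\mathcal A(D')\in\mathcal S]+\delta$ for all neighbors $D,D'$ and all events $\mathcal S$.

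A *selector* is an $(\varepsilon',\delta')$-DP algorithm that outputs a threshold $\hat C$. Its budget is separate from the budget $(\varepsilon,\delta)$ of the release, and we assume $\varepsilon'\le1$ and $\delta'<1$. Its output laws on neighboring datasets are within total variation distance $\varepsilon'+\delta'$.

**Lemma 3.2** (McSherry and Talwar, 2007). *Let finitely many candidates $\ell$ have scores $g(\ell)$ that change by at most $\Delta$ between neighbors. Sampling $\ell$ with probability proportional to $e^{-\varepsilon' g(\ell)/2\Delta}$ is $(\varepsilon',0)$-DP. If some score is zero, then each $\ell$ has probability at most $e^{-\varepsilon' g(\ell)/2\Delta}$.*

## 4 Optimal approximation for histograms over bounded domains

Fix $q\in\{1,2\}$, and let $m_i=\|N_i\|_q$ and $w_i=\|N_i\|_1/m_i$. Then $1\le w_i\le w$, where $w=1$ for $q=1$ and $w=\sqrt d$ for $q=2$. The estimator with threshold $C\ge0$ is

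$$\widehat N=\sum_i\min\{1,C/m_i\}\,N_i+\frac{MC}{d}\,(Z_1,\dots,Z_d).$$

Here the $Z_j$ are independent copies of a variable $Z$ that has a symmetric log-concave density and satisfies $\mathbb E|Z|=1$.

The Laplace estimator of Liu et al. has $q=1$ and $M=d/\varepsilon$. Their Gaussian estimator has $q=2$ and $M=d\sigma\sqrt{2/\pi}$, where $\sigma=\sigma(\varepsilon,\delta)$ is the noise multiplier. We treat $M>0$ as a free parameter, so our results apply to any calibration of the noise.

Let $\mathcal L(C,D)=\mathbb E\|\widehat N-\overline N\|_1$ and $\mathrm{OPT}(D)=\min_{C\ge0}\mathcal L(C,D)$. We drop $D$ when it is clear. Define

$$\Phi(b,s)=\mathbb E|b+sZ|,\qquad b_j(C)=\sum_i(1-C/m_i)_+N_{i,j},\qquad B(C)=\sum_jb_j(C)=\sum_iw_i(m_i-C)_+ .$$

Thus $b_j$ is the bias of item $j$, $B$ is the total bias, and

$$\mathcal L(C)=\sum_{j=1}^d\Phi\big(b_j(C),MC/d\big).\tag{1}$$

### 4.1 Selecting a stable threshold non-privately

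Without privacy one could minimize (1) exactly, but the minimizer is unstable. A single large user can put bias on every item, and noise costs less on an item that is already biased. We therefore look for a threshold that is good whatever bias such a user adds.

**Definition 4.1.** For $r>0$ and $c\in[0,1]$, let

$$K_r(c)=\min_{u\ge0}\big\{(1+r)\Phi(u,1)-\Phi(u,c)\big\},\qquad k_r(c)=\frac{c(1-c)}{r+c}.$$

Let $r^*$ be the least $r$ such that $K_r\ge k_r$ on $[0,1]$. Set $\rho=1+r^*$, $K=K_{r^*}$ and $k=k_{r^*}$.

Suppose the noise level on an item drops from 1 to $c$. Then $K(c)$ is an amount of extra bias that the item can absorb within a factor $\rho$, whatever its existing bias $u$.

**Lemma 4.2.** *The constant $\rho$ is well defined and lies in $(1.154,2)$. For Laplace noise $\rho\le1.155$, and for Gaussian noise $1.185<\rho\le1.186$. Moreover, $\max\{r^*,(1-c)/4\}\le K(c)\le2$ for all $c$, and $K(c^*)=k(c^*)$ for some $c^*\in(0,1)$.*

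Our rule is based on the statistic

$$S(C)=\sup_{T>C}\frac{B(C)-B(T)}{T\,K(C/T)}.$$

User $i$ contributes between $0$ and $w(T-C)$ to the numerator. By Lemma 4.2, the denominator is at least $(T-C)/4$. Hence $S(C)$ changes by at most $4w$ between neighbors, for every $C$.

**Theorem 4.3.** *For every dataset and all $C,T\ge0$,*

$$\mathcal L(C)\le\rho\,\mathcal L(T)+\begin{cases}2\,(S(C)-M)_+\,T&\text{if }T\ge C,\\ (M-S(C))_+\,C&\text{if }T\le C.\end{cases}$$

*In particular, $C^*=\inf\{C:S(C)\le M\}$ satisfies $\mathcal L(C^*)\le\rho\cdot\mathrm{OPT}$.*

The first case follows quickly from the definition of $K$. The second is the main step, and it uses the shape of the noise. Lemma 4.2 and Theorem 4.3 are proved in Appendices A.2 and A.3.

### 4.2 Finding the threshold privately

Algorithm 1 first finds a range $[0,R]$. It then searches this range for a point where $S$ crosses $M$.

> **Algorithm 1: Threshold selection for bounded domains**
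>
> 1. If a public limit $C_m$ is given, set $R=C_m$ and go to step 4.
> 2. Let $\tau=\lceil\frac4{\varepsilon'}\log\frac2{\delta'}\rceil$. For each integer $a\ge0$, let $n_a$ be the number of users with $m_i\in(2^{a-1},2^a]$. Draw independent $\xi_a\in\{0,\dots,2\tau\}$ with probabilities proportional to $e^{-\varepsilon'|\xi_a-\tau|/4}$.
> 3. Set $R=2^a$ for the largest $a$ with $n_a>\xi_a$, or $R=0$ if there is none.
> 4. Let $Q=\lceil M^2\rceil$ and $C_\ell=\ell R/Q$ for $\ell=0,\dots,Q$. Let $g(\ell)=\max\{0,\ S(C_\ell)-M,\ M-S(C_{\ell-1})\}$. Omit the second entry when $\ell=Q$ and the third when $\ell=0$.
> 5. Return $\hat C=C_\ell$ with probability proportional to $e^{-\varepsilon'g(\ell)/16w}$.

Only nonempty bins need a draw in step 2. The supremum defining $S(C)$ can be restricted to the values $T=m_i>C$. Indeed, between these values the numerator is affine in $T$, while the denominator is concave and nondecreasing. The algorithm therefore makes $O(nQ)$ evaluations of the fixed function $K$.

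**Theorem 4.4.** *The following hold for every dataset, with absolute implied constants.*

*(a) Without a public limit, Algorithm 1 is $(\varepsilon',\delta')$-DP. If $\eta:=\frac{w}{M\varepsilon'}\log\frac{M+2}{\delta'}\le\frac1{200}$, then*

$$\mathbb E\,\mathcal L(\hat C)\le\big(\rho+O(\eta\log(1/\eta))\big)\cdot\mathrm{OPT}.$$

*(b) With a public limit $C_m$, Algorithm 1 is $(\varepsilon',0)$-DP, and for all parameter values*

$$\mathbb E\,\mathcal L(\hat C)\le\rho\min_{C\le C_m}\mathcal L(C)+O\!\left(\frac{wC_m\log(M+2)}{\varepsilon'}\right).$$

The proof is in Appendix A.4. Up to logarithms, $\eta$ is $\varepsilon/(\varepsilon'd)$ for the Laplace estimator and $1/(\varepsilon'\sigma\sqrt d)$ for the Gaussian estimator. On a large domain, the selection budget can thus be a vanishing fraction of the release budget.

### 4.3 A matching lower bound

**Theorem 4.5.** *Let $n\ge M+1$. For every $(\varepsilon',\delta')$-DP selector there is a dataset with $\mathrm{OPT}>0$ and*

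$$\mathbb E\,\mathcal L(\hat C)\ge\Big(\rho-O\big(\varepsilon'+\delta'+\tfrac wM+\tfrac1d\big)\Big)\cdot\mathrm{OPT}.$$

*The implied constant depends only on the law of $Z$.*

The proof is in Appendix A.5. Theorems 4.4(a) and 4.5 show that the best achievable factor tends to $\rho$ whenever $n\ge M+1$, $d\to\infty$ and $\varepsilon',\delta',\eta\to0$. For fixed $(\varepsilon,\delta)$, one such choice is $\varepsilon'=d^{-1/4}$ and $\delta'=d^{-10}$.

**Comparison with Liu et al. (2023).** Their Corollaries 4.4 and 4.5 give errors $2\,\mathrm{OPT}+\tilde O(C_m(\sqrt s+1/\varepsilon)/\varepsilon')$ and $2\,\mathrm{OPT}+O(C_m\sqrt{ns/\varepsilon'})$, where $s\le d$ bounds each user's support size. Theorem 4.4(a) lowers the factor and removes the additive term.

A sharper analysis of their rule could not give $\rho$. Their Gaussian rule returns $C=0$ whenever $\sum_iw_i\le M$. Take the dataset $D_1$ of Appendix A.5, modified to have $u_1=1$ and $\lfloor M-w\rfloor$ users on the first item. The ratio of their rule then tends to at least $2/\Phi(1,1)>1.53$ as $d\to\infty$.

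## 5 Constant approximation for histograms over unbounded domains

Let $\delta\le1/8$. For an integer $C\ge1$, put

$$s_C=C/\varepsilon,\qquad\Lambda_C=\varepsilon+\log\frac{C}{2\delta}>1,\qquad t_C=s_C\Lambda_C .$$

In the estimator of Liu et al., each user keeps $\min\{\|N_i\|_1,C\}$ samples, drawn without replacement. Let $\bar h_j$ be the resulting count of item $j$. Every positive $\bar h_j$ receives Laplace noise of scale $s_C$, and the noisy count is reported if it exceeds $t_C$. All other estimates are zero. (Their pseudocode tests whether the unclipped count is positive. We test the clipped count, since otherwise one user could expose arbitrarily many items to the noise.)

Let $\mathcal L_O(C)$ be the expected $\ell_1$ error, and let $\mathrm{OPT}_O$ be its minimum over $[C_m]=\{1,\dots,C_m\}$. Write $E_C(h)=\mathbb E[\,|\widehat N_j-h|\mid\bar h_j=h]$. Then $E_C(0)=0$, and integrating the Laplace density gives

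$$E_C(h)=\begin{cases}h+\frac12e^{-(t_C-h)/s_C}\,(t_C-2h+s_C),&0<h<t_C,\\[2pt] s_C+\frac12e^{-(h-t_C)/s_C}\,(t_C-s_C),&h\ge t_C.\end{cases}\tag{2}$$

Define

$$V(C)=\sum_j\mathbb E\big[E_C(\bar h_j)-\bar h_j\big],\qquad\Delta_C=C(1+\Lambda_C)(1+2\delta/\varepsilon).$$

Each $\bar h_j$ is a sum of independent hypergeometric variables, so $V(C)$ can be computed by convolution. Let $\theta\in(0,0.318)$ solve $\theta(2+\log(1/\theta))=1$, and let $\kappa=1/(1-\theta)<1.467$.

**Theorem 5.1.** *For every dataset and every $C\ge1$,*

$$\mathcal L_O(C)\le\|\overline N\|_1+V(C)\le\kappa\,\mathcal L_O(C).$$

*Moreover, $V(C)$ changes by at most $\Delta_C$ between neighbors.*

The proof is in Appendix B.1. The bound of Liu et al. charges $t_C$ to every item above the cutoff, whereas (2) charges only about $s_C$ to an item far above it. This removes the logarithmic factor. We minimize $V$ by the mechanism of Raskhodnikova and Smith (2016), with penalty weights that grow with $C$.

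> **Algorithm 2: Threshold selection for unbounded domains**
>
> 1. For $C\in[C_m]$, let $\beta_C=\frac{16}{\varepsilon'}\log(C+1)$ and $P(C)=V(C)+\beta_C\Delta_C$.
> 2. Let $g(C)=\max_{T\in[C_m]}\dfrac{P(C)-P(T)}{\Delta_C+\Delta_T}$.
> 3. Return $\hat C=C$ with probability proportional to $e^{-\varepsilon'g(C)/2}$.

**Corollary 5.2.** *Algorithm 2 is $(\varepsilon',0)$-DP, and*

$$\mathbb E\,\mathcal L_O(\hat C)\le\min_{T\in[C_m]}\left\{\kappa\,\mathcal L_O(T)+\frac{34\,\Delta_T\log(T+1)}{\varepsilon'}\right\}.$$

*Proof.* The score $g$ has sensitivity 1 and vanishes at the minimizer of $P$. Lemma 3.2 gives privacy, and also $\Pr[\hat C=C]\le e^{-\varepsilon'g(C)/2}$.

Fix $T$ and write $C^+=\max\{C,T\}$. Since $P(C)\le P(T)+2g(C)\Delta_{C^+}$,

$$V(C)\le V(T)+2\beta_T\Delta_T+\big(2g(C)-\beta_{C^+}\big)_+\Delta_{C^+}.$$

For all real $x$ we have $(2x-\beta)_+e^{-\varepsilon'x/2}\le\frac4{e\varepsilon'}e^{-\varepsilon'\beta/4}$. Also $\Delta_C\le C^2\Delta_1$. The expectation of the last term at $C=\hat C$ is therefore at most

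$$\frac{4}{e\varepsilon'}\sum_{C\ge1}\frac{\Delta_{C^+}}{(C^++1)^4}\le\frac{4\Delta_1}{e\varepsilon'}\sum_{C\ge1}\frac1{(C+1)^2}\le\frac{\Delta_1}{\varepsilon'}.$$

Hence $\mathbb EV(\hat C)\le V(T)+34\Delta_T\log(T+1)/\varepsilon'$. Add $\|\overline N\|_1$ to both sides and apply Theorem 5.1. ∎

Liu et al. (2023, Corollary 5.3) obtain $12\log\frac{C_m}{2\delta}\cdot\mathrm{OPT}_O+6C_m\log(C_m)/\varepsilon'$. In Corollary 5.2, neither term suffers when $C_m$ is set too high. If the best threshold is close to $C_m$ and $\delta\le\varepsilon$, our additive term exceeds theirs by a factor of order $\Lambda_{C_m}$. Part (b) below shows that every constant approximation must pay this factor.

**Theorem 5.3.** *Let $\varepsilon\le1$, and consider any $(\varepsilon',\delta')$-DP selector with values in $[C_m]$, defined for all $n$.*

*(a) There are datasets with arbitrarily large $\mathrm{OPT}_O$ on which $\mathbb E\,\mathcal L_O(\hat C)\ge\big(1.154-O(\varepsilon'+\delta'+1/C_m)\big)\,\mathrm{OPT}_O$.*

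*(b) For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. If $\delta'\le\varepsilon'\le c_\alpha\varepsilon$ and $1/c_\alpha\le\Lambda_{C_m}\le C_m$, then on some dataset*

$$\mathbb E\,\mathcal L_O(\hat C)\ge\alpha\,\mathrm{OPT}_O+c_\alpha\,\frac{C_m\Lambda_{C_m}}{\varepsilon'}.$$

The proof is in Appendix B.2.

## 6 Conclusion

We determined the factor lost by choosing a contribution bound privately, for large bounded domains and a small selection budget. For unbounded domains, we replaced a logarithmic factor by a constant. Two questions remain. One is the optimal constant for unbounded domains, which lies between 1.154 and 1.467. The other is how the optimal factor depends on $\varepsilon'$ when this budget is not small.

## References

- K. Amin, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. ICML, 2019.
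- T. Dick, M. Joseph, V. Raman. Missing mass for differentially private domain discovery. arXiv:2603.14016, 2026.
- T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML, 2023.
- W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. SIGMOD, 2022.
- D. Durfee. Unbounded differentially private quantile and maximum estimation. NeurIPS, 2023.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS, 2021.
- M. Joseph, A. Kulesza. Privately clipping heavy-tailed data. arXiv:2610.36281, 2026.
- V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS, 2018.
- A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW, 2009.
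- Y. Liu, A. T. Suresh, W. Zhu, P. Kairouz, M. Gruteser. Algorithms for bounding contribution for histogram estimation under user-level privacy. ICML, 2023. arXiv:2206.03008.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS, 2016. See also arXiv:1504.07912.
- R. J. Wilson, C. Y. Zhang, W. Lam, D. Desfontaines, D. Simmons-Marengo, B. Gipson. Differentially private SQL with bounded user contribution. PETS, 2020.

## A Proofs for bounded domains

### A.1 Properties of the noise

By symmetry, $\Phi(b,s)=\mathbb E\max\{b,s|Z|\}$ for $b,s\ge0$. So $\Phi$ is convex, homogeneous of degree one, and at least $\max\{b,s\}$. It is nondecreasing and 1-Lipschitz in each argument. By (1), for $C\le T$,

$$\mathcal L(C)\ge\max\{B(C),MC\},\qquad\mathcal L(T)\le\mathcal L(C)+M(T-C),\qquad\mathcal L(C)\le\mathcal L(T)+B(C)-B(T).\tag{3}$$

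Let $F$ be the distribution function of $|Z|$, which is concave on $[0,\infty)$. Let $\psi(x)=\mathbb E(|Z|-x)_+$, so that $\psi(0)=1$ and $\psi'(0)=-1$. For $s>0$,

$$\Phi(b,s)=b+s\,\psi(b/s),\qquad\partial_b\Phi(b,s)=F(b/s),$$

and $\Phi(b,0)=b$.

**Lemma A.1.** *On $[0,\infty)$, (i) $\sqrt\psi$ is convex and (ii) $\psi(x)\le e^{-x}$. Also, (iii) $\Phi(b,s)\ge b/2+3s/4$ for $b,s\ge0$.*

*Proof.* (i) The density of $|Z|$ is nonincreasing, so $|Z|$ is uniform on $[0,H]$ for a random $H>0$. Then $\psi(x)=\mathbb E[(H-x)_+^2/2H]$. Thus $\sqrt\psi$ is an $L^2$ norm of nonnegative convex functions of $x$, and is convex.

(ii) Tail integrals of log-concave functions are log-concave. Applying this twice shows that $\log\psi$ is concave, so it lies below its tangent $-x$ at zero.

(iii) By (i), $\sqrt{\psi(x)}\ge1-x/2$. Hence $\psi(x)\ge\sqrt{\psi(x)}-1/4\ge3/4-x/2$. ∎

### A.2 Proof of Lemma 4.2

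**General properties.** The objective defining $K_r(c)$ is at least $r\max\{u,1\}$. So the minimum is attained, is at least $r$, and is continuous in $(r,c)$. It is concave and nonincreasing in $c$, and $u=0$ shows that it is at most $1+r-c$.

For $c>0$, the derivative of the objective in $u$ is $(1+r)F(u)-F(u/c)$. Concavity gives $F(u/c)\le F(u)/c$, so this derivative is nonnegative when $c\ge1/(1+r)$. Therefore

$$K_r(c)=1+r-c\qquad\text{for }c\ge1/(1+r).\tag{4}$$

Substituting $x=r+c$ gives $k_r(c)=1+2r-x-r(1+r)/x$. By the AM–GM inequality, for $\mu\in[0,1]$,

$$k_r(c)+\mu c\le\Big(\sqrt{1+r}-\sqrt{(1-\mu)r}\Big)^2.\tag{5}$$

As $r$ grows, $K_r$ increases and $k_r$ decreases. At $r=1$ we have $K_r\ge1>k_r$. At $r=0.154$, taking $u=2$ and using Lemma A.1(ii),

$$K_r(0.27)\le2r+(1+r)e^{-2}<0.4642<0.4648<k_r(0.27).$$

Hence $r^*\in(0.154,1)$, and by continuity $K(c^*)=k(c^*)$ for some $c^*$. This point is interior because $k(0)=k(1)=0$. By (4), $K(0)\ge\rho-1/\rho>0.287$, and concavity then gives $K(c)\ge(1-c)/4$.

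**Upper bounds on $\rho$.** We use the following values. The two middle columns come from (5), and the last column is verified below.

| Noise, $r$ | $\max_c k_r(c)\le$ | $\max_c\,(k_r(c)+c/3)\le$ | $K_r(1/3)\ge$ |
|---|---|---|---|
| Laplace, 0.155 | 0.4638 | 0.568 | 0.464 |
| Gaussian, 0.186 | 0.4327 | 0.544 | 0.434 |

They imply $K_r\ge k_r$ on each of three intervals.

- On $[0,1/3]$, use $K_r(c)\ge K_r(1/3)$.
- On $[1/3,1/(1+r)]$, the function $K_r(c)+c/3$ is concave. At the left endpoint it is at least 0.575 (Laplace) or 0.545 (Gaussian). At the right endpoint it exceeds 0.577 by (4).
- On $[1/(1+r),1]$, we have $K_r(c)>1-c\ge k_r(c)$.

It remains to bound the objective $f(u)=ru+(1+r)\psi(u)-\psi(3u)/3$ from below.

For Laplace noise, $\psi(u)=e^{-u}$. With $x=e^{-u}$, we have $f'(u)=-(1-x)(x^2+x-r)$, which is nonpositive for $x\ge0.2$. So we may assume $x\le0.2$, and then

$$f(u)\ge ru+1.141e^{-u}\ge r\big(1+\log(1.141/r)\big)>0.464 .$$

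For Gaussian noise, let $G$ be standard normal and write $u=v\sqrt{\pi/2}$. Then $\psi(u)=e^{-v^2/2}-u\Pr[|G|>v]$. For $v\le1$,

$$f'(u)=(1+r)\Pr[|G|\le v]-\Pr[|G|\le3v]\le1.186\cdot0.8v-0.99v\le0.$$

So we may assume $v\ge1$. The Mills ratio bound $\psi(u)\le e^{-v^2/2}/(1+v^2)$ then gives $\psi(3u)/3\le e^{-9/2}/30<0.0004$. Next take $v_0=1.417$, for which $\Pr[|G|>v_0]<0.1566<r/(1+r)$. We have

$$\psi(u)\ge\mathbb E\big[(|Z|-u)\mathbf 1_{|G|>v_0}\big]=e^{-v_0^2/2}-u\Pr[|G|>v_0].$$

Therefore $f(u)\ge1.186\,e^{-v_0^2/2}-0.0004>0.434$.

**Lower bound for Gaussian noise.** Take $r=0.185$ and $u=\sqrt\pi$, so that $\psi(u)=e^{-1}-\sqrt\pi\,\mathrm{erfc}(1)<0.08908$. Then

$$K_r(0.28)\le ru+(1+r)\psi(u)<0.4335<k_r(0.28).\qquad∎$$

### A.3 Proof of Theorem 4.3

We first strengthen the inequality $K\ge k$.

**Lemma A.2.** *Let $0<z\le c<1$ and abbreviate $k=k(z)$.*

*(i) If $c\le1/\rho$, then $K(c)\ge k(z+k)/(c+k)$.*

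*(ii) If $c\ge1/\rho$, then $K(c)/2+3(c-z)/4\ge k$.*

*Proof.* Since $k\le k_{0.154}(z)$, inequality (5) gives $k+\frac49z\le0.612$ and $k+\frac34z\le0.771$.

(i) The left side is concave in $c$ and the right side is convex, so it suffices to check $c=z$ and $c=1/\rho$. At $c=z$ the claim is $K(z)\ge k(z)$. At $c=1/\rho$, by (4), the claim is

$$kx\le1-\rho^{-2},\qquad\text{where }x=z+k-(\rho-1/\rho).$$

This is clear if $x\le0$. Otherwise,

$$kx\le\tfrac15\big(\tfrac54k+x\big)^2\le\tfrac15\big(\tfrac94\cdot0.612-0.287\big)^2<0.238<1-\rho^{-2}.$$

(ii) By (4), $K(c)/2+3c/4=\rho/2+c/4\ge\rho/2+1/(4\rho)>0.79>k+3z/4$. ∎

The next lemma says that if enough bias remains to be removed above $C$, then no smaller threshold is much better than $C$.

**Lemma A.3.** *Let $0\le C'<C<T$. If $B(C)-B(T)\ge MT\,K(C/T)$, then $\mathcal L(C)\le\rho\,\mathcal L(C')$.*

*Proof.* Put

$$c=\frac CT,\qquad c'=\frac{C'}T,\qquad z=\frac{c-c'}{1-c'},\qquad y=c-z=(1-z)c',\qquad k=k(z).$$

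Then $0<z\le c<1$ and $C=(1-z)C'+zT$. Measure biases in units of $MT/d$, and let $v_j=b_j(T)$ and $\beta_j=b_j(C)-b_j(T)\ge0$. The hypothesis says that the average of the $\beta_j$ is at least $K(c)$. We must show that $\sum_jX_j\le0$, where

$$X_j=\Phi(b_j(C),c)-\rho\,\Phi(b_j(C'),c').$$

The function $b_j$ is convex, so $b_j(C')\ge v_j+\beta_j/(1-z)$. Hence

$$X_j\le\Phi(v_j+\beta_j,c)-\rho\,\Phi\Big(v_j+\frac{\beta_j}{1-z},c'\Big).$$

The right side is nonincreasing in $v_j$, because $\partial_b\Phi$ is nonnegative, nondecreasing in $b$ and nonincreasing in $s$. We may therefore set $v_j=0$. Homogeneity and the identity $\rho/(1-z)=1+z/k$ now give

$$\frac kzX_j\le\frac kz\big[\Phi(\beta_j,c)-\Phi(\beta_j,y)\big]-\Phi(\beta_j,y).\tag{6}$$

The bracket is at most $c-y=z$.

*Case $c\ge1/\rho$.* By Lemma A.1(iii), the right side of (6) is at most $k-\beta_j/2-3y/4$. Its average over $j$ is nonpositive by Lemma A.2(ii).

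*Case $c<1/\rho$.* By Lemma A.2(i), it suffices to show that

$$\frac kzX_j\le\frac{k(z+k)}{c+k}-\beta_j .$$

If $y=0$, then $c=z$ and this is immediate from (6). Otherwise let $p=\sqrt{\psi(\beta_j/y)}$, so that $\Phi(\beta_j,y)=\beta_j+yp^2$. Apply Lemma A.1(i) at the points $0$ and $\beta_j/y$, with weights $z/c$ and $y/c$. This gives

$$c\,\psi(\beta_j/c)\le\frac{(z+yp)^2}{c}=z+yp^2-\frac{zy}c(1-p)^2 .$$

So the bracket in (6) is at most $z-\frac{zy}c(1-p)^2$. Substituting and then minimizing the quadratic in $p$,

$$\frac kzX_j\le k-\beta_j-y\Big[\frac kc(1-p)^2+p^2\Big]\le k-\beta_j-\frac{yk}{c+k}=\frac{k(z+k)}{c+k}-\beta_j.\qquad∎$$

*Proof of Theorem 4.3.* The case $T=C$ is trivial. Let $T>C$. The Lipschitz property of $\Phi$, homogeneity and the definition of $K$ give

$$\Phi\big(b_j(C),\tfrac{MC}d\big)\le b_j(C)-b_j(T)+\rho\,\Phi\big(b_j(T),\tfrac{MT}d\big)-\tfrac{MT}dK(C/T).$$

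Summing over $j$ yields $\mathcal L(C)\le\rho\mathcal L(T)+(S(C)-M)\,TK(C/T)$. The claim follows because $0<K\le2$.

Now let $T<C$. If $S(C)=0$, then $B(C)=0$ and $\mathcal L(C)=MC$, so the claim holds. Otherwise take $0<M'<\min\{M,S(C)\}$, and let $\mathcal L'$ be the loss with $M'$ in place of $M$. Since $M'<S(C)$, some threshold above $C$ satisfies the hypothesis of Lemma A.3 for $M'$. Therefore

$$\mathcal L(C)\le\mathcal L'(C)+(M-M')C\le\rho\mathcal L'(T)+(M-M')C\le\rho\mathcal L(T)+(M-M')C.$$

Let $M'$ increase to $\min\{M,S(C)\}$.

Finally, $\mathcal L$ is continuous. For $T>C^*$, let $C$ tend to $C^*$ through points with $S(C)\le M$. For $T<C^*$, let $C$ increase to $C^*$, so that $S(C)>M$. In both cases $\mathcal L(C^*)\le\rho\mathcal L(T)$. ∎

### A.4 Proof of Theorem 4.4

**Privacy.** Replacing a user changes at most two counts $n_a$, each by one. Each endpoint of the support of $\xi_a$ has probability at most $e^{-\varepsilon'\tau/4}\le\delta'/2$, so releasing $n_a-\xi_a$ is $(\varepsilon'/4,\delta'/2)$-DP. Hence $R$ is $(\varepsilon'/2,\delta')$-DP. Given $R$, step 5 is $(\varepsilon'/2,0)$-DP by Lemma 3.2. Composition gives both privacy claims.

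**Error within the range.** Fix $R$ and $T\in[0,R]$. We claim that for every $\ell$,

$$\mathcal L(C_\ell)\le\rho\,\mathcal L(T)+2g(\ell)\max\{T,C_\ell\}+MR/Q.\tag{7}$$

There are three cases.

- If $T>C_\ell$, then $\ell<Q$, and we apply Theorem 4.3 at $C_\ell$.
- If $\ell\ge1$ and $T\le C_{\ell-1}$, we apply Theorem 4.3 at $C_{\ell-1}$ and then use (3).
- Otherwise $0\le C_\ell-T\le R/Q$, and (3) suffices.

Some score is zero: take the first $\ell$ with $S(C_\ell)\le M$, or $\ell=Q$ if there is none. With $\lambda=16w/\varepsilon'$, Lemma 3.2 shows that the selected score $\hat g$ satisfies

$$\Pr[\hat g>x]\le(Q+1)e^{-x/\lambda}.$$

Thus $\mathbb E\hat g\le\lambda(1+\log(Q+1))$. Since $M\le Q$, part (b) follows from (7).

For part (a), the assumption on $\eta$ implies $M\ge1$ and $1/M\le\eta$. Take $x=\lambda\log((Q+1)M)\le48\eta M$. Then $\mathbb E(\hat g-x)_+\le\lambda/M\le16\eta$. By (3),

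$$\hat g\max\{T,\hat C\}\le48\eta\big(\mathcal L(T)+\mathcal L(\hat C)\big)+(\hat g-x)_+R .$$

Substituting in (7) gives

$$(1-96\eta)\,\mathbb E[\mathcal L(\hat C)\mid R]\le(\rho+96\eta)\min_{T\le R}\mathcal L(T)+33\eta R.\tag{8}$$

**The range is not too large.** Let $m$ be the largest $m_i$. An empty bin is never chosen in step 3, so $R\le2m$. By (3), $\mathcal L(C)\ge\max\{m-C,C\}\ge m/2$ for every $C$. Hence $R\le4\,\mathrm{OPT}$.

**The range is not too small.** Every bin above $R$ contains at most $2\tau$ users. Let $T>R$ and $J=\lceil\log_2(1/\eta)\rceil$. We have

$$B(R)-B(T)\le\sum_{i:\,m_i>R}w_i\min\{m_i,T\}.$$

A user with $m_i>2^JT$ satisfies $T\le2^{1-J}(m_i-T)$, so these users contribute at most $2\eta B(T)$ in total.

For the other users, let $a_0=\lceil\log_2T\rceil$. The bins $a<a_0$ contribute at most $2\tau w\,2^{a_0}\le4\tau wT$. The bins $a_0,\dots,a_0+J$ contribute at most $2\tau w(J+1)T$. Since $\tau w\le5\eta M$, (3) gives

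$$\mathcal L(R)\le\mathcal L(T)+2\eta B(T)+10\eta(J+3)MT\le\big(1+O(\eta\log(1/\eta))\big)\mathcal L(T).$$

Thus $\min_{T\le R}\mathcal L(T)\le(1+O(\eta\log(1/\eta)))\,\mathrm{OPT}$. Both bounds on the range hold for every outcome of step 3, so part (a) follows from (8). ∎

### A.5 Proof of Theorem 4.5

We may assume that $\varepsilon'+\delta'$ and $\zeta=w/M+1/d$ are small. Let $u^*$ attain the minimum in $K(c^*)$. Put $A=c^*/(r^*+c^*)\in(0,1)$, $u_0=0$ and $u_1=u^*$. Fix an integer $T\ge d^2/M$.

In $D_0$, there are $\lfloor AM\rfloor$ users who each hold $T$ copies of item 1, and all other users are empty. To obtain $D_1$, give one empty user $\lceil u_1MT/d\rceil$ copies of each of the items $2,\dots,d$. For $a\in\{0,1\}$, define the convex function

$$f_a(c)=A(1-c)_++\Phi(u_a,c)\ge\max\{A,c\}.$$

Consider the loss at threshold $cT$, in units of $MT$. Item 1 contributes $A(1-c)_++O(1/M+c/d)$. The extra user keeps $\ell_1$ mass at most $wcT$, so the other items contribute $\frac{d-1}d\Phi(u_a,c)+O(wc/M+1/d)$. Therefore, uniformly in $c\ge0$,

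$$\mathcal L(cT,D_a)=(1+O(\zeta))\,MT\,f_a(c).\tag{9}$$

The function $f_0$ is increasing, and $f_0(c^*)=\rho A=\rho f_0(0)$. Since $A(1-c^*)=k(c^*)=K(c^*)$, we also have $f_1(c^*)=\rho f_1(1)$. Convexity of $f_1$ then gives $f_1(c)\ge f_1(c^*)$ for $c\le c^*$. So for every $c\ge0$,

$$f_0(c)\ge\rho f_0(0)\quad\text{or}\quad f_1(c)\ge\rho f_1(1).\tag{10}$$

The laws of $\hat C/T$ on $D_0$ and $D_1$ share a common part of mass at least $1-\varepsilon'-\delta'$. Let $\bar c$ be the mean of this part after normalization. If $\bar c$ is infinite, so is the expected loss. Otherwise, Jensen's inequality gives

$$\mathbb E_{D_a}f_a(\hat C/T)\ge(1-\varepsilon'-\delta')f_a(\bar c)\qquad\text{for }a=0,1.$$

Apply (10) at $\bar c$. The theorem follows from (9), together with $\mathrm{OPT}(D_0)\le\mathcal L(0,D_0)$ and $\mathrm{OPT}(D_1)\le\mathcal L(T,D_1)$. ∎

## B Proofs for unbounded domains

### B.1 Proof of Theorem 5.1

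Measure counts in units of $s_C$. The noise $Z$ is then standard Laplace, and the cutoff is $t=\Lambda_C>1$.

**Approximation.** Condition on the clipping and fix an item $j$. Let $h=\bar h_j$, $b=\overline N_j-h\ge0$ and $Y=\widehat N_j-h$. The item contributes $\mathbb E|Y-b|$ to $\mathcal L_O(C)$, and $b+\mathbb E|Y|$ to $\|\overline N\|_1+V(C)$. The first inequality is the triangle inequality.

For the second, note that $b+|Y|-|Y-b|=2\min\{Y_+,b\}$. It therefore suffices to prove

$$2\,\mathbb E\min\{Y_+,b\}-\theta b\le\theta\,\mathbb E|Y|.\tag{11}$$

This is trivial if $h=0$. Otherwise let $a=(t-h)_+$, so that $Y_+=Z\mathbf 1_{Z>a}$. The left side of (11) equals

$$\int_0^b\big(e^{-\max\{x,a\}}-\theta\big)\,dx .$$

If $a\ge\log(1/\theta)$, this is nonpositive. Otherwise it is largest at $b=\log(1/\theta)$, where the equation defining $\theta$ shows that it equals $(1+a)e^{-a}-1+\theta$.

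If $a=0$, this value is $\theta$, and (2) gives $\mathbb E|Y|\ge1$. If $a>0$, then $h\ge1-a$, and (2) gives

$$\mathbb E|Y|=h\big(1-\tfrac12e^{-a}\big)+\tfrac12e^{-a}(1+a)\ge1-a(1-e^{-a}).$$

So (11) reduces to $\theta a(1-e^{-a})\le1-(1+a)e^{-a}$. This holds because

$$\frac{1-(1+a)e^{-a}}{a(1-e^{-a})}=\frac1a-\frac1{e^a-1}\ge\frac1a-\frac1{a+a^2/2}=\frac1{2+a}\ge\theta .$$

**Sensitivity.** By (2), the function $f(h)=E_C(h)-h$ is continuous on $(0,\infty)$. Its derivative is $\frac12e^{h-t}(t-2h-1)$ for $h<t$ and $-1-\frac12(t-1)e^{t-h}$ for $h>t$. Both are at most $(1+\Lambda_C)/2$ in absolute value.

In the original units, the jump of $f$ at zero is $\frac12s_Ce^{-\Lambda_C}(1+\Lambda_C)\le\frac\delta\varepsilon(1+\Lambda_C)$. On integer counts, $f$ is therefore Lipschitz with constant $(1+\Lambda_C)(\frac12+\frac\delta\varepsilon)$.

For neighboring datasets, couple the clipping of the common users. The two vectors $\bar h$ then differ by at most $2C$ in $\ell_1$, which gives the bound $\Delta_C$. ∎

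### B.2 Proof of Theorem 5.3

Throughout, $T=C_m$.

**Part (a).** Take the datasets of Appendix A.5 for Laplace noise, with $M=d/\varepsilon$ and this value of $T$. Rounding the extra user's counts now costs $O(1/T)$ in (9).

To both datasets, add many users holding a single sample, for each of the $d$ items. These users are never clipped. As their number grows, the effect of the cutoff on $\mathcal L_O(C)$ tends to zero for every $C\in[T]$. The extra user keeps at most $C$ samples, so (9) holds for $\mathcal L_O$ on $[T]$ with $\zeta=1/d+1/T$.

The rest of the argument is unchanged, except that we compare with $C=1$ in place of $C=0$ and use $f_0(1/T)\le f_0(0)+1/T$. Finally let $d\to\infty$, which makes $\mathrm{OPT}_O$ arbitrarily large.

**Part (b).** Write $\Lambda=\Lambda_T$. Choose $\omega\in(0,1)$ and then $\gamma\ge1$ such that

$$\alpha\omega\big(4+2\log(1/\omega)\big)\le\frac1{800},\qquad\alpha e^{-\gamma}\le\frac\omega{32}.$$

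Take $c_\alpha$ small enough that $3\alpha/\Lambda\le\omega/32$ and $J=\lfloor\varepsilon/(8\gamma\varepsilon')\rfloor\ge1$.

In $D_0$, there are $W=\lceil\omega J\Lambda^2/\varepsilon\rceil$ users who each hold $T$ copies of item 0. Each of the items $1,\dots,J$ is held by $h_0=\lceil t_T\rceil$ single-sample users. To obtain $D_1$, for each of these $J$ items give $T$ copies of it to each of $\lceil\gamma/\varepsilon\rceil$ users who are empty in $D_0$. The datasets differ in at most $2J\gamma/\varepsilon$ users, so the two laws of $\hat C$ are within total variation distance $1/2$.

Parametrize $C$ by $x=\Lambda(1-C/T)$, and measure total losses in units of $Jt_T$. The bias $W(T-C)$ of item 0 is between $\omega x$ and $2\omega x$ in these units.

*Upper bounds on the optimum.* The clipped count of item 0 is $WC\ge2t_C$, so $E_C(WC)\le2s_T$ by (2). Also $h_0-t_C\ge xs_C$, so $E_C(h_0)\le s_T+t_Te^{-x}$. In $D_1$ at $C=T$, the counts of items $1,\dots,J$ exceed $t_T$ by at least $\gamma s_T$. Hence

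$$\mathcal L_O(C,D_0)\le2\omega x+e^{-x}+3/\Lambda,\qquad\mathcal L_O(T,D_1)\le e^{-\gamma}+3/\Lambda .$$

The available values of $x$ start at zero, are spaced by $\Lambda/T\le1$, and reach at least $\Lambda-1\ge\log(1/\omega)$. One of them therefore lies in $[\log(1/\omega),\log(1/\omega)+1]$. It follows that

$$\alpha\,\mathrm{OPT}_O(D_0)\le1/800,\qquad\alpha\,\mathrm{OPT}_O(D_1)\le\omega/16 .$$

*Lower bounds on the loss.* By Theorem 5.1, the loss is at least the total bias divided by $\kappa$. So if $x>1$, then $\mathcal L_O(C,D_1)\ge\omega/2$.

If $x\le1$, then $T/C\le4/3$, because $\Lambda\ge4$. This gives $t_C-s_C\ge t_T/2$ and

$$\frac{h_0-t_C}{s_C}\le\frac{xT}C+\frac\varepsilon C+\log\frac TC\le3 .$$

Items $1,\dots,J$ are not clipped in $D_0$, so (2) gives $\mathcal L_O(C,D_0)\ge e^{-3}/4>1/100$.

By the total variation bound, either $x\le1$ has probability at least $1/4$ on $D_0$, or $x>1$ has probability at least $1/4$ on $D_1$. The expected loss is at least $1/400$ in the first case and at least $\omega/8$ in the second. In either case it exceeds $\alpha\,\mathrm{OPT}_O$ by at least $\omega/16$. One unit is $Jt_T\ge T\Lambda/(16\gamma\varepsilon')$, so the claim holds once $c_\alpha\le\omega/(256\gamma)$. ∎
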